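\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\dist}{dist}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}

\begin{document}

\begin{frontmatter}
\title{A Carleson measure criterion for admissibility of diagonal systems with a time-varying state delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $\dot z(t)=Az(t-d(t))+Bu(t)$, where $A$ is diagonal on $l^2$ with eigenvalues $\lambda_k$, the input is scalar, $B=(b_k)$, and $d$ is a measurable function with values in $[0,\tau]$. Let $\Omega_\tau$ be the set of $\lambda\in\CC$ for which $\dot z(t)=\lambda z(t-d(t))$ is exponentially stable uniformly in $d$. We prove that $B$ is infinite-time admissible for every such delay if and only if $\sum|b_k|^2\delta_{\lambda_k}$ is a Carleson measure on $\Omega_\tau$. We do not compute the whole of $\Omega_\tau$, but show that in the disc $\tau|\lambda|<1$ it is the stability region of the constant delay $\tau$. When $\tau\|A\|<1$, admissibility for this constant delay therefore implies admissibility for every $d$. For real eigenvalues the criterion is explicit as well.
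\end{abstract}
\end{frontmatter}

\section{Introduction}

The subject of this paper is the control system
\begin{equation}\label{system}
\left\{\begin{array}{ll}
\dot z(t)=Az(t-d(t))+Bu(t),& t>0,\\
z(t)=0,& -\tau\le t\le0,
\end{array}\right.
\end{equation}
on $X=l^2$. The operator $A$ is diagonal with eigenvalues $(\lambda_k)$, the control operator $B$ is given by a sequence $(b_k)$, and $u\in L^2(0,\infty;\CC)$. The delay $d$ is shared by all modes, and we know only that it is measurable and that $0\le d\le\tau$. We ask when inputs of finite energy produce bounded states, whichever delay occurs.

For $d=0$ the answer is the criterion of Ho and Russell \cite{HR} and Weiss \cite{W}: the measure
\begin{equation}\label{mu}
\mu=\sum_k|b_k|^2\delta_{\lambda_k}
\end{equation}
must be a Carleson measure on the left half-plane. For $d=\tau$, Partington and Zawiski \cite{PZ} replaced the half-plane by the bounded region
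\[
\Lambda_\tau=\{\lambda\neq0:\ \tau|\lambda|<|\Arg\lambda|-\pi/2\}
\]
and obtained a sufficient condition by summing estimates for single modes. Kapica, Partington and Zawiski \cite{KPZ} sharpened these estimates and allowed an undelayed term. Their condition is again a sufficient one of $l^1$ type. Finite-time admissibility of retarded systems is treated in \cite{ZP}. All these papers concern a constant delay.

Work on variable delays has concentrated on stability. For real $\lambda$, the theorem of Myshkis \cite{M} and Yorke \cite{Y} lowers the threshold for $\tau|\lambda|$ from $\pi/2$ to $3/2$; see \cite{SB} for measurable delays. For matrices there are sufficient conditions, such as those of \cite{SF}. We know of no earlier characterization of admissibility for \eqref{system}.

Our main result, Theorem~\ref{main}, gives one: $B$ is admissible for all delays exactly when $\mu$ is a Carleson measure on the region $\Omega_\tau$ where a single mode is uniformly exponentially stable. The eigenvalues are arbitrary, and may approach $\partial\Omega_\tau$ tangentially. Corollary~\ref{constant} shows that if $\tau\|A\|<1$, then the constant delay $\tau$ alone decides admissibility.

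System \eqref{system} has no transfer function, and in general we do not know the worst delay for a given mode. The proof uses three facts instead. On $\overline{\Omega_\tau}$, any two solutions of the scalar equation become proportional at an exponential rate; this is where the gap between $3/2$ and $\pi/2$ enters. Over a long interval without decay, the remaining scalar multiplier has a logarithmic derivative in $\lambda$ comparable to the length of the interval. Finally, products of such multipliers satisfy a Bessel inequality.

Section~\ref{sec:2} fixes the setting. The results are proved in Section~\ref{sec:3}, illustrated in Section~\ref{sec:4} and discussed in Section~\ref{sec:5}.

\section{Preliminaries}\label{sec:2}

We write $D(\xi,r)$ for an open disc and put $\DD=D(0,1)$. A positive measure $\mu$ is a \emph{Carleson measure on} an open set $O\subsetneq\CC$ if $\mu(\CC\setminus O)=0$ and
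\[
[\mu]_O:=\sup_{\xi\in\partial O,\ r>0}\frac{\mu(D(\xi,r))}{r}<\infty .
\]
In that case $\mu(D(\xi,r))\le2[\mu]_Or$ for every $\xi\notin O$. We need the following known embedding theorem.

\begin{thm}\label{area}
Let $Y\subset\CC$ be a bounded Lipschitz domain and $\zeta_0\in Y$. There is a constant $C$ such that
\[
\int|F|^2\,d\mu\le C[\mu]_Y\Big(|F(\zeta_0)|^2+\iint_Y|F'(\zeta)|^2\dist(\zeta,\partial Y)\,dx\,dy\Big)
\]
for every analytic function $F$ and every Carleson measure $\mu$ on $Y$.
\end{thm}

This combines Carleson's lemma with the $L^2$ estimate of the nontangential maximal function by the area integral; see \cite{D,JK}.

\subsection{The equation with a variable delay}

A \emph{delay} is a Borel function $d:\RR\to[0,\tau]$, and $\sigma(t):=t-d(t)$. The class of delays is closed under translation and concatenation. Consider
\begin{equation}\label{scalar}
\dot z(t)=\lambda z(\sigma(t)).
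\end{equation}
The history segments $z_t=z(t+\cdot)$ belong to $\cC=C[-\tau,0]$, which carries the maximum norm. Let $\cT_\lambda(t,s):z_s\mapsto z_t$ be the solution operator. The fundamental solution is defined by $G_\lambda(t,s)=0$ for $t<s$ and
\[
G_\lambda(t,s)=1+\lambda\int_s^tG_\lambda(\sigma(v),s)\,dv\qquad(t\ge s).
\]
The dependence on $d$ is suppressed. Successive approximation shows that $G_\lambda$ and $\cT_\lambda$ are entire in $\lambda$ and bounded by $e^{|\lambda|(t-s)}$. By Fubini's theorem, a solution of $\dot z=\lambda z\circ\sigma+f$ satisfies
\begin{equation}\label{voc}
z(t)=G_\lambda(t,s)z(s)+\int_s^tG_\lambda(t,v)\big(\lambda z(\sigma(v))\mathbf 1_{\{\sigma(v)<s\}}+f(v)\big)\,dv .
\end{equation}

\begin{defn}
$\Omega_\tau$ is the set of $\lambda\in\CC$ for which there are $C,c>0$ with $\|\cT_\lambda(t,s)\|\le Ce^{-c(t-s)}$ for all delays and all $t\ge s$.
\end{defn}

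An equivalent condition is that $\sup_d\|\cT_\lambda(T,0)\|<1$ for some $T$. Hence $\Omega_\tau$ is open, and the decay is uniform on its compact subsets. All roots of $s=\lambda e^{-s\tau}$ have negative real part if and only if $\lambda\in\Lambda_\tau$; see \cite{PZ} and \cite[Corollary 9]{KZ}. Thus $\Omega_\tau\subset\Lambda_\tau$.

\subsection{Admissibility}

We solve \eqref{system} componentwise, so no growth assumption on $(\lambda_k)$ or $(b_k)$ is needed.

\begin{defn}
Let $K(d)\in[0,\infty]$ be the least constant such that
\[
\|z(T)\|_X^2=\sum_k|b_k|^2\Big|\int_0^TG_{\lambda_k}(T,s)u(s)\,ds\Big|^2\le K(d)^2\|u\|_{L^2}^2
\]
for all $T>0$ and all $u$. The operator $B$ is \emph{infinite-time admissible} for $d$ if $K(d)<\infty$.
\end{defn}

The extended state $(z(T),z_T)\in X\times L^2(-\tau,0;X)$ of \cite{PZ} leads to the same notion, because its admissibility constant lies between $K(d)$ and $\sqrt{1+\tau}\,K(d)$.

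\section{Diagonal systems with a time-varying delay}\label{sec:3}

Rescaling time gives $\Omega_\tau=\tau^{-1}\Omega_1$, and multiplies $K(d)^2$ and $[\mu]_{\Omega_\tau}$ by the same factor. Except in the statements of Theorem~\ref{main} and Corollary~\ref{constant}, we therefore take $\tau=1$ in this section and write $\Omega=\Omega_1$, $\Lambda=\Lambda_1$. Note that $\re\lambda<0$ on $\overline\Omega\setminus\{0\}$.

\subsection{A single mode}

The first lemma uses the restarting device behind Myshkis's example for the constant $3/2$. A \emph{gain} is a Borel function $a:\RR\to[0,1]$.

\begin{lem}\label{overshoot}
Suppose that $\lambda\in\overline\Omega$, or that all solutions of \eqref{scalar} are bounded for every delay. Then, for every delay and every gain $a$, the fundamental solution of $\dot z=\lambda a\,z\circ\sigma$ has modulus at most $1$, and all solutions satisfy $\|z_t\|\le(1+|\lambda|)\|z_s\|$ for $t\ge s$. Moreover,
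\begin{equation}\label{gap}
\overline\Omega\cap\RR\subset[-3/2,0],\qquad \sup_{\lambda\in\overline\Omega}|\lambda|<\pi/2 .
\end{equation}
In particular $|G_\lambda|\le1$ and $\|\cT_\lambda\|\le3$ on $\overline\Omega$.
\end{lem}

\begin{proof}
\begin{enumerate}
\item Let $x$ be the fundamental solution with gain $a$, started at $0$, and fix $T>0$. We may set $a=0$ where $\sigma<0$. Put $\kappa(t)=\int_0^ta$ and $\iota(r)=\min\{t\ge0:\kappa(t)=r\}$. The substitution $r=\kappa(t)$ shows that $x=y\circ\kappa$ on $[0,T]$, where
\[
y(r)=1+\lambda\int_0^ry(\tilde\sigma(v))\,dv,\qquad \tilde\sigma=\kappa\circ\sigma\circ\iota .
\]
Here $\max(0,v-1)\le\tilde\sigma(v)\le v$ almost everywhere, so the new delay never refers to negative times. If $\kappa(T)=0$, then $x(T)=1$. Otherwise repeat the new delay with period $\kappa(T)$. The resulting solution of \eqref{scalar} equals $x(T)^n$ after $n$ periods. Boundedness forces $|x(T)|\le1$, and this passes from $\Omega$ to $\overline\Omega$ by continuity. The bound on $\|z_t\|$ follows from the analogue of \eqref{voc} with a gain.

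\item For $d=1$ and $\lambda\le-1$, integration gives $G_\lambda(2+|\lambda|^{-1},0)=\frac12-|\lambda|$. This proves the first part of \eqref{gap}. The second follows because $\overline\Omega$ is a compact subset of $\overline\Lambda$ that omits $-\pi/2$, the only point of $\overline\Lambda$ with modulus at least $\pi/2$.\qedhere
\end{enumerate}
\end{proof}

Next we show that areas contract. Exterior powers of real delay equations are studied in \cite{MN}.

\begin{prop}\label{wedge}
There are absolute constants $C,\gamma>0$ with the following property. If $\lambda\in\overline\Omega$ and $y,z$ solve \eqref{scalar} on $[s,\infty)$ with $\|y_s\|,\|z_s\|\le1$, then
\[
|y(r')z(r)-y(r)z(r')|\le Ce^{-\gamma(t-s)}\qquad(t\ge s,\ \ r,r'\in[t-1,t]).
\]
\end{prop}

\begin{proof}
Put $W(r',r)=y(r')z(r)-y(r)z(r')$ and
\[
m(t)=\sup_{0<h\le1}\frac{|W(t,t-h)|}{\sin(\pi h/2)}\qquad(t\ge s+1).
\]
The solutions are uniformly bounded and Lipschitz on $[s,\infty)$, so $m\le C$. The function $W(\cdot,r)$ solves \eqref{scalar} and vanishes at $r$. Since $r-\sigma(v)\le1-(v-r)$, formula \eqref{voc} and $|G_\lambda|\le1$ give
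\[
|W(r+h,r)|\le|\lambda|\,m(r)\int_0^h\cos\frac{\pi v}2\,dv=\frac{2|\lambda|}\pi\,m(r)\sin\frac{\pi h}2 .
\]
Hence $m(t)\le\frac2\pi|\lambda|\sup_{[t-1,t]}m$ for $t\ge s+2$. Iterate this and use \eqref{gap}.
\end{proof}

Taking for $r$ a point of $[t-1,t]$ where $|z|$ is largest, we obtain, if $z_t\ne0$,
\begin{equation}\label{parallel}
\Big\|y_t-\frac{y(r)}{z(r)}z_t\Big\|\le\frac{Ce^{-\gamma(t-s)}}{\|z_t\|}.
\end{equation}

The next proposition replaces the identity $\partial_\lambda\log e^{\lambda L}=L$ of the undelayed theory.

\begin{prop}\label{derivative}
Let $\xi\in\overline\Omega$ and $c_1>0$. Put $\nu=\xi/|\xi|$, or $\nu=1$ if $\xi=0$. There are $c,L_0>0$ such that the following holds for every delay and every $L\ge L_0$. If $\varphi\in\cC$ and $\ell\in\cC^*$ have norm at most $1$, and $g(\lambda)=\ell(\cT_\lambda(L,0)\varphi)$ satisfies $|g(\xi)|\ge c_1$, then
\[
\re\frac{\nu g'(\xi)}{g(\xi)}\ge cL .
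\]
\end{prop}

\begin{proof}
For $\xi=0$ we have $g'(0)=Lg(0)+O(1)$. Let $\xi\ne0$. Constants may depend on $\xi$ and $c_1$.
\begin{enumerate}
\item Rescale $\ell$ so that $g(\xi)=1$ and $\|\ell\|\le1/c_1$. Let $z$ be the solution with $\lambda=\xi$ and $z_0=\varphi$. Then $c_1/3\le\|z_t\|\le3$ on $[0,L]$. Regarding $\ell$ as a measure, put
\[
p(t)=\ell\big(G_\xi(L+\cdot,t)\big),\qquad w=p\dot z .
\]
Both functions are uniformly bounded. For a gain $a$, let $z^a$ be the solution with that gain and the same initial history, and put $g[a]=\ell(z^a_L)$. Applying \eqref{voc} to $\partial_\lambda z$, to $z^a-z$ and to $z$, we get
\begin{align}
\xi g'(\xi)&=\int_0^Lw,\label{id1}\\
g[a]&=1-\xi\int_0^L(1-a)\,p\;z^a\circ\sigma,\label{id2}\\
1&=p(r)z(r)+\int_{\{v:\ \sigma(v)<r<v\}}w\qquad(0\le r\le L-1).\label{id3}
\end{align}

\item The function $\rho(t)=\sup\{|g[a]|:a=1\text{ on }[0,t]\}$ is nonincreasing, with values in $[1,3/c_1]$. Fix a small $\delta>0$ and then a large $R\ge4$. Call an interval $I=[t,t+3]\subset[0,L]$, $t\in3\ZZ$, \emph{regular} if $t+R\le L$ and $\rho(t)\le\rho(t+R)+\delta$. The number of irregular intervals is bounded independently of $L$.

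Let $I$ be regular and let $a=1$ outside $I$. By \eqref{parallel}, $z^a_{t+R}$ differs from a multiple of $z_{t+R}$ by $O(e^{-\gamma R})$. So $g[a\tilde a]=g[a]g[\tilde a]+O(e^{-\gamma R})$ for every gain $\tilde a$ that equals $1$ on $[0,t+R]$. Taking the supremum over $\tilde a$ gives $|g[a]|\rho(t+R)\le\rho(t)+O(e^{-\gamma R})$. If $R$ is large enough in terms of $\delta$, it follows that
\begin{equation}\label{optimal}
|g[a]|\le1+2\delta .
\end{equation}

\item We claim that, for small $\delta$, every regular $I$ satisfies $\int_I\re w\ge\delta$. Suppose not, and write $o(1)$ for quantities that tend to $0$ with $\delta$, uniformly in $L,d,\ell,\varphi$ and $I$.

For a Borel set $S\subset I$ take $a=1-\sqrt\delta\,\mathbf 1_S$. Then $z^a=z+O(\sqrt\delta)$, and \eqref{id2} gives $g[a]=1-\sqrt\delta\int_Sw+O(\delta)$. By \eqref{optimal}, $\int_S\re w\ge-C\sqrt\delta$. Together with $\int_I\re w<\delta$ this yields
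\begin{equation}\label{small}
\int_I|\re w|=o(1).
\end{equation}
Now \eqref{id3} shows that $\re(pz)=1+o(1)$ on $[t,t+2]$. Hence $|p|$ and $|z|$ are bounded below there, and $|w|=|\xi p\;z\circ\sigma|$ is bounded below on $[t+1,t+2]$.

\item Fix $h>0$. Let $S\subset I\cap\{d>h\}$ have diameter at most $h$, and take $a=1-\mathbf 1_S$. On $S$ we have $\sigma<\inf S$, so $z^a\circ\sigma=z\circ\sigma$ there and $g[a]=1-\int_Sw$. By \eqref{optimal} and \eqref{small}, $\int_Sw=o(1)$. Splitting $I$ into intervals of length at most $h$, and further according to the quadrant of $w$, we obtain
\[
\int_{I\cap\{d>h\}}|w|=o(1).
\]
Thus $d\le h$ on $[t+1,t+2]$ outside a set of measure $o(1)$. Also, the integral in \eqref{id3} is $O(h)+o(1)$ for $r$ in this interval. At its points with $d(r)\le h$ we therefore have
\[
w(r)=\xi p(r)z(r)+O(h)=\xi+O(h)+o(1).
\]
Since $\re\xi<0$, this contradicts \eqref{small} if first $h$ and then $\delta$ are small. The claim is proved, and \eqref{id1} gives $\re\xi g'(\xi)\ge\delta L/3-C_\delta$.\qedhere
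\end{enumerate}
\end{proof}

The last result on a single mode identifies part of $\Omega$. Its proof uses a Lyapunov--Krasovskii functional together with Wirtinger's inequality, a combination familiar from sampled-data systems \cite{LF}.

\begin{prop}\label{disc}
$\Omega\cap\DD=\Lambda\cap\DD$.
\end{prop}

\begin{proof}
\begin{enumerate}
\item Let $\lambda\in\Lambda\cap\DD$ and choose $\omega$ with $|\lambda|<\omega<\min(1,|\Arg\lambda|-\pi/2)$. Rescale time by $|\lambda|$. Then $d=d(t)\le|\lambda|$, and $x=z(t-d)$, $f=\dot z(t)$ satisfy $|f|=|x|$ and $\re\bar xf\le-|x|^2\sin\omega$. Put $\theta=\omega-d\ge\omega-|\lambda|$ and, for $t\ge\omega$,
\[
V(t)=|z(t)|^2+\int_0^\omega\big(r|z(t-r)|^2+(\omega-r)|\dot z(t-r)|^2\big)\,dr .
\]
With $\mathcal L=|\dot z|^2-|z|^2$ we have, almost everywhere,
\[
\dot V=2\re\overline{z(t)}f+\omega|x|^2-\omega|z(t-\omega)|^2-\int_{t-\omega}^t\mathcal L .
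\]

\item The function $q(v)=\tan(v-t+\omega-\arctan\omega)$ satisfies $(q|z|^2)'=|\dot z+qz|^2-\mathcal L$. Integrating over $[t-\omega,t-d]$ gives
\[
\omega|x|^2-\omega|z(t-\omega)|^2-\int_{t-\omega}^{t-d}\mathcal L\le\frac{(1+\omega^2)\sin\theta}{\cos\theta+\omega\sin\theta}\,|x|^2 .
\]
On functions $y$ with $y(0)=x$, the functional $2\re\overline{y(d)}f-\int_0^d(|\dot y|^2-|y|^2)$ is concave by Wirtinger's inequality, since $d<\pi/2$. It is largest at the solution of $\ddot y=-y$ with $\dot y(d)=f$. Evaluating it there gives
\begin{align*}
2\re\overline{z(t)}f-\int_{t-d}^t\mathcal L&\le\frac{2\re\bar xf+2|x|^2\sin d}{\cos d}\\
&\le-2\sin\theta\Big(1-\tan d\,\tan\frac\theta2\Big)|x|^2 .
\end{align*}

\item We have $\cos\theta+\omega\sin\theta\ge1+d\sin\theta$. Also $(1-\tan d\tan\frac\theta2)(1+d\sin\theta)\ge1$. Indeed, for $d>0$ this is equivalent to $(1+\cos\theta)\,d\cot d\ge1+d\sin\theta$, and $d+\theta<1$ implies
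\[
(1+\cos\theta)\,d\cot d\ge(2-\theta^2/2)(1-d^2/2)\ge1+d\theta .
\]
Adding the estimates of step 2, we get
\[
\dot V\le-\frac{(1-\omega^2)\sin\theta}{1+d\sin\theta}\,|x|^2\le-c|\dot z(t)|^2 .
\]
So the solution operators are uniformly bounded and $\int_0^\infty|\dot z|^2\le C\|z_0\|^2$. Since $|z(t-d)|=|\dot z(t)|$, we also get $\int_0^\infty\|z_t\|^2dt\le C\|z_0\|^2$. Hence $\|z_T\|^2\le C\|z_0\|^2/T$ uniformly in the delay, and $\lambda\in\Omega$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Sums of exponentials}

Here we prove a substitute for Plancherel's theorem. For any sequence $(\Psi_n)$ we write $\Psi_{m,n}=\Psi_n-\Psi_m$. With purely imaginary exponents the next lemma is the usual estimate for oscillatory integral operators \cite{H}. The difficulty is that the real parts are only nonincreasing up to an additive constant, and only on an arbitrary compact set.

\begin{lem}\label{line}
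Let $M\ge1$ and let $\Psi_0=0,\Psi_1,\dots,\Psi_N\in C^3[-2,2]$ satisfy
\[
|\Psi_{m,n}'|\ge\frac{n-m}M,\qquad|\Psi_{m,n}^{(j)}|\le M(n-m)\qquad(j=1,2,3,\ \ m\le n).
\]
Let $E\subset[-1,1]$ be a compact set on which $\re\Psi_{m,n}\le M$ for all $m\le n$. Then, for all $c_n\in\CC$,
\[
\int_E\Big|\sum_nc_ne^{\Psi_n(x)}\Big|^2dx\le C\sum_n|c_n|^2,
\]
where $C$ depends only on $M$.
\end{lem}

\begin{proof}
Write $\Psi_n=P_n+iS_n$ with $P_n,S_n$ real. The \emph{norm} of a kernel will mean the norm of the corresponding operator $l^2\to L^2(E)$. Let $\mathcal N(g)$ be the norm of $g(P_n(x))e^{iS_n(x)}$. Fix an even smooth function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.
\begin{enumerate}
\item Let $\Theta\ge1$, $\alpha=1/(20M\Theta)$ and $\eta=\alpha/M$. Divide $[-1,1]$ into $O(\Theta)$ intervals of length at most $\eta$, and discard those that meet $E$ in a null set. In each of the others let $a<b$ be the extreme points of $E$, and put
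\[
y_n=\frac{P_n(b)-P_n(a)}{b-a},\qquad h_n=\max_{m\le m'\le n}\big(|y_{m,m'}|-\alpha(m'-m)\big),
\]
\[
r(x)=\min(x-a,b-x),\qquad Q(x,n)=h_nr(x).
\]
The sequence $(h_n)$ is nonnegative and nondecreasing. Take a pair $m,m'$ attaining $h_n$. The affine interpolant of $P_{m,m'}$ at $a,b$ is at most $M-|y_{m,m'}|r(x)$, and the interpolation error is at most $\alpha(m'-m)r(x)$. Since $P_n=P_{0,m}+P_{m,m'}+P_{m',n}$, we get
\begin{equation}\label{drop}
P_n(x)\le3M-Q(x,n)\qquad(x\in E).
\end{equation}

\item We show that for $|\theta|\le\Theta$ the kernel $\chi(Q/\Theta)e^{i(S_n+\theta P_n)}$ has norm at most $C\Theta^3$. On the left half of $[a,b]$ it agrees with
\[
\chi\big(h_n(x-a)/\Theta\big)\,\chi\big((x-a)/\eta\big)\,e^{i(S_n(x)+\theta P_n(x))}.
\]
Let $(H_{nm})$ be the Gram matrix of these functions in $L^2(\RR)$, and put $\rho_n=\max(h_n/\Theta,1/\eta)$. For $m\le n$, the amplitude in $H_{nm}$ is supported in an interval of length $4/\rho_n$, and its $j$th derivative is $O(\rho_n^j)$. Thus $|H_{nm}|\le C/\rho_n$.

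On this support $|P_{m,n}'|\le h_n+4\alpha(n-m)$. If $n-m>h_n/\alpha$, it follows that
\[
|S_{m,n}'+\theta P_{m,n}'|\ge|\Psi_{m,n}'|-2\Theta|P_{m,n}'|\ge\frac{n-m}{2M}.
\]
The next two derivatives of the phase are $O(\Theta(n-m))$, and $\Theta\le\rho_n$. Two integrations by parts give $|H_{nm}|\le C\rho_n/(n-m)^2$. As $h_n/\alpha\le C\Theta^2\rho_n$, in all cases
\[
|H_{nm}|\le C\Theta^4\frac{\rho_n}{\rho_n^2+(n-m)^2}\qquad(m\le n).
\]
So $\sum_{m\le n}|H_{nm}c_m|$ is at most $C\Theta^4$ times the Hardy--Littlewood maximal function of $(c_m)$ at $n$. Hence $\|H\|\le C\Theta^4$. The right half is treated in the same way, and summing over the $O(\Theta)$ intervals proves the assertion.

\item Suppose that $g$ is supported in $[-k-1,\infty)$, and put $k^*=3M+|k|+1$. By \eqref{drop}, $Q\le k^*$ wherever $g(P_n(x))\ne0$. At such points
\[
\chi(Q/\Theta)=1-\beta(Q),\qquad\beta(q):=\big(1-\chi(q/\Theta)\big)\chi(q/k^*).
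\]
The function $s\mapsto\beta(e^s)$ is supported in $[0,\log2k^*]$ and is uniformly bounded, as is its derivative. Hence $\beta(q)=\int\tilde\beta(t)q^{it}dt$ with $\|\tilde\beta\|_1\le C(1+|k|)$, where we put $0^{it}=0$. On each interval of step 1 we have $Q^{it}=h_n^{it}r(x)^{it}$, and multiplication by such a product does not increase the norm of a kernel. Therefore $\chi(Q/\Theta)g(P_n)e^{iS_n}$ has norm at most $C\Theta(1+|k|)\mathcal N(g)$.

\item Choose a real smooth $\phi$, supported in $[-1,1]$, with $\sum_{k\in\ZZ}\phi(p+k)^2=1$. For $k,j\in\ZZ$ put $\phi_{k,j}(p)=\phi(p+k)e^{ijp}$ and $\langle k,j\rangle=1+|k|+|j|$. Expanding $g\,\phi(\cdot+k)$ in a Fourier series writes any Schwartz function $g$ as $\sum a_{k,j}\phi_{k,j}$. The coefficients decrease rapidly, with bounds given by Schwartz seminorms of $g$. The number
\[
\mathcal K=\sup_{k,j}\langle k,j\rangle^{-3}\mathcal N(\phi_{k,j})
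\]
is finite because $N$ is finite. We bound it independently of $N$.

Given $k,j$, take $\Theta=D\langle k,j\rangle$, where $D\ge3M+1$ will be chosen below. By \eqref{drop}, multiplication by $\chi(Q/\Theta)$ leaves the kernel $\phi_{k,j}(P_n)e^{iS_n}$ unchanged. Split $\phi=\phi^0+\phi^1$, where $\widehat{\phi^0}(\theta)=\chi(4\theta/\Theta)\hat\phi(\theta)$.

The function $\phi^0(p+k)e^{ijp}$ is a superposition, of bounded total mass, of exponentials $e^{i\theta p}$ with $|\theta|\le\Theta$. By step 2 it contributes at most $C\Theta^3$. Each Schwartz seminorm of $\phi^1$ is $O(\Theta^{-10})$, so the coefficient of $\phi_{k',j'}$ in $\phi^1(p+k)e^{ijp}$ is $O(\Theta^{-10}\langle k'-k,j'-j\rangle^{-10})$. Applying step 3 to each term gives
\begin{align*}
\mathcal N(\phi_{k,j})&\le C\Theta^3+C\Theta^{-9}\mathcal K\sum_{k',j'}\frac{\langle k',j'\rangle^4}{\langle k'-k,j'-j\rangle^{10}}\\
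&\le C\Theta^3+C\Theta^{-9}\langle k,j\rangle^4\mathcal K .
\end{align*}
Thus $\mathcal K\le CD^3+CD^{-9}\mathcal K$, and a large $D$ gives $\mathcal K\le C$. On $(-\infty,M]$ the function $e^p$ agrees with a Schwartz function. Expanding that function in the $\phi_{k,j}$ completes the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{prop}\label{embedding}
Let $O\subset\CC$ be open, $0\in\partial O$ and $M\ge1$. There are $r\in(0,1)$ and $C>0$, depending only on $O$ and $M$, with the following property. Let $\Psi_0=0$ and $\Psi_n=\psi_1+\dots+\psi_n$, where the finitely many functions $\psi_j$ are analytic in $\DD$ and
\[
|\psi_j'|\le M,\quad\re\psi_j'\ge M^{-1}\ \text{ on }\DD,\qquad\re\Psi_{m,n}\le M\ \text{ on }O\cap\DD\quad(m\le n).
\]
Then, for all $c_n\in H^\infty(\DD)$ and all Carleson measures $\mu$ on $O$,
\[
\int_{D(0,r)}\Big|\sum_nc_ne^{\Psi_n}\Big|^2d\mu\le C[\mu]_O\sum_n\|c_n\|_\infty^2 .
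\]
\end{prop}

\begin{proof}
On subsets of $D(0,\frac12)$, an estimate of this form for constant coefficients implies one for coefficients in $H^\infty(\DD)$, by Taylor expansion and Minkowski's inequality. So let the $c_n$ be constants, and put $F=\sum c_ne^{\Psi_n}$.
\begin{enumerate}
\item Let $\kappa=2M^2$ and let $r$ be small in terms of $M$. Define
\begin{align*}
h(y)&=\sup\{x'-\kappa|y-y'|:\ x'+iy'\in O\cap D(0,2r)\},\\
Y&=\{x+iy:\ |y|<3r,\ -10\kappa r<x<h(y)\}.
\end{align*}
The function $h$ is Lipschitz and $-\kappa|y|\le h(y)\le2r$. So $Y$ is a Lipschitz domain with $O\cap D(0,2r)\subset Y\subset D(0,20\kappa r)$. Each point of $\partial Y$ lies outside $O$ or outside $D(0,2r)$. Hence the restriction $\mu'$ of $\mu$ to $D(0,r)$ satisfies $[\mu']_Y\le2[\mu]_O$.

If $x\ge\kappa|y|$, then $\re\big((x+iy)\psi_j'\big)\ge x/(2M)$. Integrating along segments from a point of $Y$ to points that nearly attain the supremum defining $h$, we get
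\begin{equation}\label{depth}
\re\Psi_{m,n}\le M-\frac{(n-m)\delta}{2M}\quad\text{on }Y,\qquad\delta:=\dist(\cdot,\partial Y).
\end{equation}
In particular $|F(\zeta_0)|^2\le C\sum|c_n|^2$ at a fixed point $\zeta_0\in Y$.

\item For $N=1,2,4,\dots$ let $F_N$ be the part of $F$ with $N\le n<2N$, and let $e_N=\sum_{N\le n<2N}|c_n|^2$. Then
\[
F_N'=Ne^{\Psi_N}H_N,\qquad H_N=\sum_{N\le n<2N}c_n\frac{\Psi_n'}N\,e^{\Psi_{N,n}} .
\]
The map $w=(\Psi_N-\Psi_N(0))/N$ satisfies $\re w'\ge1/M$ and $|w'|\le M$. So it is bi-Lipschitz on $\DD$, and its image contains $D(0,1/M)$. We take $r$ so small that $w(Y)\subset D(0,1/(10M))$. For real $s$ with $|s|<1/(10M)$ consider the curve
\[
\Gamma_s(x)=w^{-1}\big(s+ix/(10M)\big),\qquad|x|\le2 .
\]
By Cauchy's estimates and \eqref{depth}, Lemma~\ref{line} applies to the exponents $\Psi_{N,n}\circ\Gamma_s$ and the set $E=\Gamma_s^{-1}(\overline Y)$, with a constant depending only on $M$. The factors $\Psi_n'/N$ are bounded and analytic in $\DD$, so
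\[
\int_E|H_N\circ\Gamma_s|^2dx\le Ce_N .
\]
By \eqref{depth}, $|e^{\Psi_N}|^2(1+N\delta)^2\le Ce^{\re\Psi_N}$ on $Y$. On $\Gamma_s$ we have $\re\Psi_N=Ns+\re\Psi_N(0)$, and this is at most $M$ if $\Gamma_s$ meets $Y$. Integration in $s$ therefore gives
\[
\iint_Y|F_N'|^2(1+N\delta)^2\,dx\,dy\le CNe_N .
\]

\item Put $\omega_N=\max(N\delta,(N\delta)^{-1})^{1/2}$. Then $\sum_N\omega_N^{-1}\le C$ and $\delta\omega_N\le N^{-1}(1+N\delta)^2$. By the Cauchy--Schwarz inequality,
\[
\iint_Y|F'|^2\delta\le C\sum_N\iint_Y|F_N'|^2\delta\,\omega_N\le C\sum_Ne_N .
\]
Now apply Theorem~\ref{area} to $\mu'$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The whole system}

\begin{thm}\label{main}
Let $\tau>0$, let $(\lambda_k)$ and $(b_k)$ be complex sequences, and let $\mu$ be given by \eqref{mu}. The following are equivalent.
\begin{itemize}
\item[(i)] $B$ is infinite-time admissible for every measurable delay $0\le d\le\tau$.
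\item[(ii)] $K:=\sup_dK(d)<\infty$.
\item[(iii)] $\lambda_k\in\Omega_\tau$ whenever $b_k\ne0$, and
\[
[\mu]_{\Omega_\tau}=\sup_{\xi\in\partial\Omega_\tau,\ r>0}\ \frac1r\sum_{|\lambda_k-\xi|<r}|b_k|^2<\infty .
\]
\end{itemize}
When they hold, $c[\mu]_{\Omega_\tau}\le K^2\le C[\mu]_{\Omega_\tau}$ with absolute constants $c,C>0$.
\end{thm}

\begin{proof}
\begin{enumerate}
\item Clearly (ii) implies (i). If (ii) fails, choose delays $d_n$, times $T_n$ and unit inputs producing states of norm at least $n$ at time $T_n$. The concatenation $d$ of the pieces $d_n|_{[0,T_n)}$ has $K(d)=\infty$. So (i) and (ii) are equivalent.

\item Assume (ii). Let $z$ solve \eqref{scalar} on $[0,T]$ and put $\beta(t)=\max(t,0)/T$. Then $\beta z$ solves $\dot y=\lambda y\circ\sigma+u$ with zero history, where
\begin{equation}\label{test}
u=\frac zT+\lambda(\beta-\beta\circ\sigma)\,z\circ\sigma,\qquad\|u\|_{L^2(0,T)}\le\frac{1+|\lambda|}{\sqrt T}\max_{[-1,T]}|z| .
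\end{equation}
Let $b_k\ne0$ and $\lambda=\lambda_k$. For a large $T$, independent of $d$ and $z$, we get $|z(T)|\le\frac12\max_{[-1,T]}|z|$. Translating and iterating this inequality shows that $\lambda_k\in\Omega$.

Now let $\xi\in\partial\Omega$ and $T_0\ge1$. Since $\xi\notin\Omega$, there are a delay, a solution $z$ with $\lambda=\xi$ and $\|z_0\|\le1$, and $T\in[T_0,T_0+1]$ such that $|z(T)|\ge\frac12$. Lemma~\ref{overshoot} gives $|z|\le3$. Use the input \eqref{test}. By \eqref{voc} and $|G_\lambda|\le1$, the response of a mode $\lambda\in\Omega$ at time $T$ differs from $z(T)$ by at most $3T|\lambda-\xi|$. Hence
\[
\mu\big(D(\xi,1/(12T))\big)\le16K^2\|u\|^2\le CK^2/T .
\]
The choice $d=1$, $T=1$, $u=1$ gives $\mu(\CC)\le K^2$, which covers large radii. Thus (iii) holds and $[\mu]_\Omega\le CK^2$.

\item Assume (iii). We may suppose that $\mu$ has finite support and $[\mu]_\Omega\le1$. On compact subsets of $\Omega$ the modes decay uniformly, and $\mu(\CC)\le C$. Since $\partial\Omega$ is compact, it suffices to find, for each $\xi\in\partial\Omega$, a disc $U$ about $\xi$ and a bound for $K$ that is valid for all such $\mu$ supported in $U$.

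Fix $\xi$ and take $\nu,c,L_0$ from Proposition~\ref{derivative} with $c_1=1/40000$. Let $\eta>0$ be small in terms of $c$, and then choose $L\ge\max(L_0,1)$ with $e^{-\gamma L}\le\eta$. From now on the constants in $O(\cdot)$ are absolute, while $C_\xi$ may depend on $\xi,\eta,L$. Put $U_0=D(\xi,\eta/L)$ and $T_j(\lambda)=\cT_\lambda(jL,(j-1)L)$. The disc $U\subset U_0$ is chosen in step 6.

By \eqref{voc} and Gronwall's inequality, $\|T_j(\lambda)\|\le3e^{L|\lambda-\xi|}$. So on $U_0$
\begin{equation}\label{cauchy}
T_j=T_j(\xi)+O(\eta),\qquad T_j'=O(L),\qquad T_j'=T_j'(\xi)+O(\eta L).
\end{equation}
Let $u\in L^2(\RR)$ have compact support and norm at most $1$. Let $x_j(\lambda)\in\cC$ be the segment at time $jL$ of the solution of $\dot z=\lambda z\circ\sigma+u$ that is initially at rest. Then
\[
x_j=T_jx_{j-1}+v_j,\qquad\sum_j\sup_{U_0}\|v_j\|^2\le C_\xi,
\]
with $v_j$ analytic. Let $Z$ be the supremum of $\|x_0\|_{L^2(\mu;\cC)}$ over all $d$ and $u$. It is finite because $\mu$ has finite support in $\Omega$. By translation it also bounds every $\|x_j\|_{L^2(\mu;\cC)}$, and $K\le Z$.

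\item Call $j$ \emph{good} if $\|T_{j+1}(\xi)T_j(\xi)\|\ge1/20$. Let $k$ be the largest negative index that is not good. If there is none, take $k$ so negative that $u$ vanishes before time $(k+1)L$. Split $u$ at that time. By \eqref{cauchy} and Lemma~\ref{overshoot}, the earlier part contributes at most
\begin{equation}\label{early}
3\big(\tfrac1{20}+O(\eta)\big)Z+C_\xi
\end{equation}
to $\|x_0\|_{L^2(\mu;\cC)}$. If $k\ge-2$, the later part contributes at most $C_\xi$. So we may now assume that $k\le-3$ and that $u$ vanishes before time $(k+1)L$.

The indices $k+1,\dots,-1$ are good, so $\|T_j(\xi)\|\ge1/60$ for $k<j\le0$. Apply \eqref{parallel} with a solution $z$ that nearly attains this norm. Together with \eqref{cauchy}, this gives $p_j\in\cC$ and $q_j\in\cC^*$, independent of $\lambda$, such that
\begin{equation}\label{rankone}
\|p_j\|=1,\qquad\|q_j\|\le3,\qquad T_j=q_j(\cdot)\,p_j+O(\eta)\quad\text{on }U_0 .
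\end{equation}
Goodness then implies $|q_{j+1}(p_j)|\ge1/80$ for $k<j<0$. Put $\ell_{-1}=q_0/q_0(p_{-1})$. By \eqref{rankone},
\begin{equation}\label{late}
\|x_0\|\le3|\ell_{-1}(x_{-1})|+O(\eta)\|x_{-1}\|+\|v_0\| .
\end{equation}

\item We factor the products of the $T_j$, in the manner of the avalanche principle \cite{GS}. For $j=-1,\dots,k+2$ define analytic functions on $U_0$ by
\[
\beta_j=\ell_j(T_jp_{j-1}),\qquad\ell_{j-1}=\beta_j^{-1}\ell_jT_j .
\]
Inductively $\ell_j(p_j)=1$ and $\|\ell_j\|\le400$. Indeed, these properties give $\ell_jT_j=q_j+O(\eta)$, so $|\beta_j|\ge1/100$ and $\|\ell_jT_j\|\le4$. On $\Omega\cap U_0$ we have
\begin{equation}\label{products}
|\beta_j\beta_{j-1}\cdots\beta_{i+1}|=|\ell_j(T_j\cdots T_{i+1}p_i)|\le1200 .
\end{equation}

Since $\ell_j'(p_j)=0$, formula \eqref{rankone} gives $\ell_j'T_j=O(\eta\|\ell_j'\|)$. Hence $\|\ell_{j-1}'\|=O(L+\eta\|\ell_j'\|)$. As $\ell_{-1}'=0$, all the $\ell_j'$ are $O(L)$. Fix $\lambda\in U_0$ and put $g(\lambda')=\ell_j(\lambda)\big(T_j(\lambda')p_{j-1}\big)$. Then $|g(\xi)|\ge1/100$, and the preceding bounds with \eqref{cauchy} give
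\[
\frac{\beta_j'(\lambda)}{\beta_j(\lambda)}=\frac{g'(\xi)}{g(\xi)}+O(\eta L).
\]
Proposition~\ref{derivative} applies to $g/400$. For small $\eta$ we conclude that
\begin{equation}\label{cone}
\re\frac{\nu\beta_j'}{\beta_j}\ge\frac{cL}2,\qquad\frac{\beta_j'}{\beta_j}=O(L)\qquad\text{on }U_0 .
\end{equation}

\item By construction,
\[
\ell_{-1}(x_{-1})=\sum_{n=0}^{-k-3}\beta_{-1}\cdots\beta_{-n}\;\ell_{-1-n}(v_{-1-n}).
\]
Use the coordinate $\zeta$ given by $\lambda=\xi+\nu\eta\zeta/L$, and let $O$ correspond to $\Omega$. Put $\psi_n=\log\beta_{-n}$ and $c_n=\ell_{-1-n}(v_{-1-n})$. By \eqref{products} and \eqref{cone}, Proposition~\ref{embedding} applies with an $M$ that is independent of $d$, $u$ and $\mu$. Take $U=D(\xi,r\eta/L)$, with $r$ from that proposition. Then $\|\ell_{-1}(x_{-1})\|_{L^2(\mu)}\le C_\xi$. Combining this with \eqref{early} and \eqref{late}, we obtain
\[
Z\le\big(\tfrac3{20}+O(\eta)\big)Z+C_\xi .
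\]
For small $\eta$ this gives $K\le Z\le2C_\xi$.\qedhere
\end{enumerate}
\end{proof}

\begin{cor}\label{constant}
Suppose that $\tau\sup_k|\lambda_k|<1$. The following are equivalent.
\begin{itemize}
\item[(i)] $B$ is infinite-time admissible for the constant delay $\tau$.
\item[(ii)] $B$ is infinite-time admissible for every measurable delay $0\le d\le\tau$.
\item[(iii)] $\mu$ is a Carleson measure on $\Lambda_\tau$.
\end{itemize}
\end{cor}

\begin{proof}
The eigenvalues lie in a compact subset of $\DD$. So Proposition~\ref{disc} and Theorem~\ref{main} show that (ii) and (iii) are equivalent. Clearly (ii) implies (i).

Assume (i), and repeat step 2 of the last proof with $d=1$. Its first part gives $\lambda_k\in\Lambda\cap\DD=\Omega\cap\DD$ whenever $b_k\ne0$. Each $\xi\in\partial\Lambda$ has the form $i\omega e^{i\omega}$ with $\omega$ real, and in the second part we may take $z(t)=e^{i\omega t}$. This proves (iii).
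\end{proof}

\section{Examples}\label{sec:4}

\subsection{Real eigenvalues}

Let all the $\lambda_k$ be real. Then $B$ is admissible for every delay $0\le d\le\tau$ if and only if $\mu$ is carried by $(-\frac3{2\tau},0)$ and there is a constant $C$ with
\begin{equation}\label{real}
\sum_{\lambda_k>-r}|b_k|^2+\sum_{\lambda_k<-\frac3{2\tau}+r}|b_k|^2\le Cr\qquad(r>0).
\end{equation}
To see this, take $\tau=1$. By Theorem~\ref{main} and \eqref{gap}, it suffices to show that $\Omega$ contains a disc of radius $c\min(a,\frac32-a)$ about $-a$, for each $a\in(0,\frac32)$. Proposition~\ref{disc} shows that $(-1,0)\subset\Omega$ and gives the required radius near $0$.

Let $1\le a<\frac32$ and let $z$ be a real solution with $\lambda=-a$. By \cite[Theorems 2.1, 2.2 and (10)]{SB}, $z$ is bounded, and after any zero $t_0\ge2$ it satisfies $|z|\le(a-\frac12)\max_{[t_0-2,t_0]}|z|$. If $z$ has no zero in $[t,t+5]$, then $|z|$ decreases on $[t+1,t+5]$ and $|z|'\le-|z|$ on $[t+2,t+5]$. By Lemma~\ref{overshoot}, its later values are then at most $3e^{-2}|z(t+2)|$ in modulus. In both cases
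\[
\sup_{[t+5,\infty)}|z|\le\big(a-\tfrac12\big)\sup_{[t-2,\infty)}|z|\qquad(t\ge2).
\]
Hence $|G_{-a}(t,s)|\le Ce^{-c(3/2-a)(t-s)}$. Treating $(\lambda+a)z\circ\sigma$ as a forcing term in \eqref{voc} gives the required disc.

For instance, let $\tau=1$, $\lambda_k=-\frac32+2^{-k}$ and $b_k=1/k$ for $k\ge1$. Every mode is stable for every delay. The spectrum is a compact subset of $\Lambda$, so $B$ is admissible for the constant delay. However, \eqref{real} fails, so some variable delay destroys admissibility. The bound $1$ in Corollary~\ref{constant} therefore cannot be replaced by a number larger than $3/2$.

\subsection{The reciprocal heat equation}

The reciprocal system considered in \cite{PZ} has $\lambda_k=-k^{-2}$. Let $\tau<3/2$. By \eqref{real}, $B$ is admissible for all delays bounded by $\tau$ exactly when $\sum_{k\ge n}|b_k|^2=O(n^{-2})$. This allows $b_k=k^{-3/2}$. The sufficient condition of \cite{PZ} does not cover this sequence even for a constant delay, since it implies $\sum k^2|b_k|^2<\infty$.

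\section{Conclusions}\label{sec:5}

The Carleson measure criterion remains valid for \eqref{system} under arbitrary measurable variation of a bounded delay, with the left half-plane replaced by $\Omega_\tau$. The admissibility problem is thereby reduced to the stability of one scalar equation. Treating the columns of $B$ separately extends the criterion to any finite number of inputs.

We have described $\Omega_\tau$ explicitly only on the real axis and in the disc $\tau|\lambda|<1$. Theorem~\ref{main} does not need the rest of its boundary, but finding it would make the criterion explicit for every spectrum. The best bound in Corollary~\ref{constant} lies between $1$ and $3/2$, and we have not determined it. Systems with an undelayed term, as in \cite{KPZ}, and systems with a different delay in each mode are not covered.

\end{document}
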